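\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\hfill $\Box$\end{trivlist}}

\begin{document}
\title{How fast may the regularization parameter decay\\
in the Newton scheme for monotone equations?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The iteratively regularized Newton scheme for ill-posed monotone equations is known to converge
with the parameters $a_n=d_0/(d+n)^b$ if $0<b\le1$ and $d_0$ is large.
We determine all admissible sequences of parameters.
For every monotone operator of smoothness $s\in(1,\infty]$, the scheme converges with all sufficiently
large multiples of $(a_n)$ if $(a_{n-1}-a_n)/a_n^{1+1/\beta}$ is bounded, where $\beta=\min(s-1,2)$.
Otherwise this is false for some operator of that smoothness.
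Thus $b\le1$ is sharp for twice differentiable operators, and a third derivative permits $b\le2$.
Further smoothness does not help: there is one monotone cubic equation in $\ell^2$ for which the
scheme diverges for all $d_0$, $d$ and $b>2$.
\end{abstract}

\section{Introduction}

Let $F$ be an operator in a real Hilbert space $H$, and consider the equation
\begin{equation}\label{eq}
F(u)=f.
\end{equation}
We suppose that \eqref{eq} has a solution and that $F$ is differentiable and monotone, that is,
$\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v\in H$.
The solutions then form a closed convex set $\mathcal N$, whose element of least norm is denoted by $y$.
In place of $f$ one is given $f_\delta$ with $\|f_\delta-f\|\le\delta$.

For $1<s<\infty$ let $m$ be the integer with $m<s\le m+1$. We write $F\in\mathcal M^s$ if $F$ is monotone,
has $m$ Fr\'echet derivatives, and $F^{(m)}$ is H\"older continuous of order $s-m$ on every ball.
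The intersection of these classes is $\mathcal M^\infty$. It contains the monotone \emph{cubic} operators,
by which we mean continuous polynomials of degree at most three.

The iteratively regularized Newton scheme is
\begin{equation}\label{scheme}
u_{n+1}=u_n-(F'(u_n)+a_nI)^{-1}[F(u_n)+a_nu_n-f_\delta],\qquad 0<a_n\searrow0 .
\end{equation}
It goes back to Bakushinskii \cite{B}. Hoang and Ramm \cite{HR,HR2} justified a discrepancy principle
for it when $F$ has two derivatives bounded on balls and
\begin{equation}\label{power}
a_n=\frac{d_0}{(d+n)^b},\qquad d\ge1,
\end{equation}
with $0<b\le1$ and $d_0$ large. Their proof requires $(a_{n-1}-a_n)/a_n^2$ to be bounded.
For a linear operator and exact data, on the other hand, any sequence $a_n\searrow0$ will do.

We ask which sequences are really admissible, and how the answer depends on the smoothness of $F$.
We show that the condition
\begin{equation}\label{cond}
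\sup_{n\ge1}\frac{a_{n-1}-a_n}{a_n^{1+1/\beta}}<\infty,\qquad \beta:=\min(s-1,2),
\end{equation}
is sufficient (Theorem~\ref{thm1}) and necessary (Theorem~\ref{thm2}) in the class $\mathcal M^s$.
For the sequences \eqref{power} it reads $b\le\beta$, and a single equation defeats all of them with $b>\beta$
(Theorem~\ref{thm3}). The delicate point is the saturation at $s=3$.
Counterexamples made of rescaled cut-off functions give only $b\le s-1$.
To get $b\le2$ we construct a strongly monotone cubic operator in $\ell^2$ whose Newton iterates can
carry a pulse along the coordinates forever, and we show that a fast decay of $a_n$ launches this pulse.

The sufficiency proof uses known ideas. Its local norms are those of self-concordant monotone operators
\cite[Ch.~7]{NN}, and the bound \eqref{curv} is an analogue of an inequality of Nesterov \cite{N} for convex functions.
For monotone maps with a Lipschitz second derivative, Antonakopoulos and Wright \cite{AW} use a curvature estimate
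of this kind, and anchoring parameters of order $k^{-2}$, inside a nested accelerated method.
They also describe a concurrent method from \cite{T} that applies Newton corrections along a Tikhonov path.
For exact data these methods reach the residual $O(n^{-4})$ up to logarithms, and we do not propose
\eqref{scheme} as a competitor to them. Our subject is the exact range of validity of \eqref{scheme}.
We know of no earlier necessity result, even for $s=2$.

\section{Auxiliary and main results}

A \emph{schedule} is a positive nonincreasing sequence $(a_n)_{n\ge0}$ that tends to zero.
We put $\Delta_n:=a_{n-1}-a_n$. Throughout, $1<s\le\infty$ and $\beta=\min(s-1,2)$.

\subsection{Auxiliary results}

We use the following standard facts (see \cite{D} and \cite[pp.~110--112]{R}).
If $F$ is monotone and continuous and $a>0$, then $F(V)+aV=g$ has a unique solution $V_a(g)$ for each $g\in H$,
and $\|V_a(g)\|\le\|g-F(0)\|/a$. Moreover,
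\begin{equation}\label{known}
\|V_a(f)\|\le\|y\|,\qquad \lim_{a\to0}V_a(f)=y,\qquad \|V_a(f_\delta)-V_a(f)\|\le\delta/a .
\end{equation}
For $u\in H$ and $a>0$ define a Hilbert norm by
$$
|w|_{u,a}^2:=\|w\|^2+a^{-1}\langle F'(u)w,w\rangle\ \ge\ \|w\|^2 .
$$

\begin{lem}\label{local}
Let $F\in\mathcal M^s$, let $B$ be a ball, and let $\eta>0$. There is $c>0$ such that for all $a>0$, $u,v\in B$
and $w\in H$:

(a) if $\|v-u\|\le ca^{1/\beta}$, then $|w|_{v,a}\le2|w|_{u,a}$;

(b) if $|v-u|_{u,a}\le ca^{1/\beta}$, then
$$
|\langle F(v)-F(u)-F'(u)(v-u),w\rangle|\le\eta a\,|v-u|_{u,a}\,|w|_{u,a}.
$$
If $F$ is cubic, this holds with $\beta=2$ and $B=H$.
\end{lem}

\begin{proof}
We may assume that $s\le3$, so that $\beta=s-1$. If $\beta\le1$, both claims follow from
$\|F'(v)-F'(u)\|\le L\|v-u\|^\beta\le Lc^\beta a$, where $L$ is the H\"older constant.

Let $1<\beta\le2$ and $T_u(h,v,w):=\langle F''(u)[h,v],w\rangle$. For $u\in B$, $\|h\|=1$ and $0<r\le1$,
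monotonicity gives
$$
0\le\langle F'(u\pm rh)w,w\rangle\le\langle F'(u)w,w\rangle\pm rT_u(h,w,w)+Lr^\beta\|w\|^2 ,
$$
where $L$ is the H\"older constant of $F''$ on a larger ball. For $a\le1$ we take $r=a^{1/\beta}$ and get
\begin{equation}\label{curv}
|T_u(h,w,w)|\le Ka^{1-1/\beta}\|h\|\,|w|_{u,a}^2,\qquad u\in B,\quad h,w\in H,
\end{equation}
with $K$ independent of $a$. For $a\ge1$ this holds because $F''$ is bounded on $B$.
If $F$ is cubic, all $u\in H$ and $r>0$ are allowed, and \eqref{curv} holds with $B=H$ for all $a>0$.

Let $h=v-u$. By \eqref{curv}, $\big|\frac{d}{dt}\log|w|^2_{u+th,a}\big|\le Ka^{-1/\beta}\|h\|$ for $w\ne0$.
This gives (a) if $Kc\le1$.

Put $S_u(h;v,w):=\frac12[T_u(h,v,w)+T_u(h,w,v)]$. Polarization of \eqref{curv} yields
$|S_u(h;v,w)|\le Ka^{1-1/\beta}\|h\|\,|v|_{u,a}|w|_{u,a}$.
The symmetry of $F''(u)$ gives the identity behind Korn's inequality,
$$
T_u(h,h,w)=2S_u(h;h,w)-S_u(w;h,h).
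$$
Hence $|T_u(h,h,w)|\le3Ka^{1-1/\beta}|h|_{u,a}^2|w|_{u,a}$. By this and (a), the left side in (b) is
$$
\Big|\int_0^1(1-t)T_{u+th}(h,h,w)\,dt\Big|\le12Ka^{1-1/\beta}|h|_{u,a}^2|w|_{u,a}.
$$
So (b) holds if also $12Kc\le\eta$.
\end{proof}

The next lemma allows the right-hand side to vary with $n$. We need this for the counterexample.

\begin{lem}\label{track}
Let $F\in\mathcal M^s$, $R>0$ and $q\ge1$. There is $\tau_0>0$ with the following property.
Let $(a_n)$ be a schedule with $a_{n-1}\le qa_n$, and let $u_n$ be defined by \eqref{scheme} with
$f_n\in H$ in place of $f_\delta$. For $0<\tau\le\tau_0$ put
$$
V_n:=V_{a_n}(f_n),\quad V_{-1}:=u_0,\quad p_n:=f_n-F(V_{n-1})-a_nV_{n-1},\quad E_n:=\tau a_n^{1/\beta}.
$$
Assume that $\max(E_0,\|u_0\|,\|V_n\|)\le R$ and $\|p_n\|\le a_nE_n$ for $0\le n\le N$. Then
$$
\|u_{n+1}-V_n\|\le E_n,\qquad \|V_n-V_{n-1}\|\le E_n,\qquad 0\le n\le N .
$$
If $F$ is cubic, this holds with $\beta=2$ and $R=\infty$.
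\end{lem}

Note that $p_n=f_n-f_{n-1}+\Delta_nV_{n-1}$ for $n\ge1$.

\begin{proof}
Let $Q:=q^{1/2+1/\beta}$. Take $c$ from Lemma~\ref{local} for $B=\{\|u\|\le(Q+1)R\}$ and $\eta=1/(4Q+4)$,
and put $\tau_0:=c/(2Q+2)$. The element $h:=V_n-V_{n-1}$ satisfies $F(V_n)-F(V_{n-1})+a_nh=p_n$, so
\begin{equation}\label{path}
\|h\|^2\le\int_0^1|h|^2_{V_{n-1}+th,a_n}\,dt=\frac{\langle p_n,h\rangle}{a_n}\le E_n\|h\| .
\end{equation}
Thus $\|h\|\le E_n$, and the integral is at most $E_n^2$.

We prove $|u_{n+1}-V_n|_{V_n,a_n}\le E_n$ by induction. The previous step gives
$$
|u_n-V_{n-1}|_{V_{n-1},a_n}\le q^{1/2}E_{n-1}\le QE_n ,
$$
and for $n=0$ the left side vanishes. The triangle with vertices $u_n,V_{n-1},V_n$ therefore lies in $B$
and has diameter at most $(Q+1)E_n$. Lemma~\ref{local}(a) applies to any two of its points.
Together with \eqref{path} this gives
$$
|V_n-u_n|_{u_n,a_n}\le2(Q+1)E_n\le ca_n^{1/\beta}.
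$$
The error $e:=u_{n+1}-V_n$ satisfies
$$
(F'(u_n)+a_nI)e=F(V_n)-F(u_n)-F'(u_n)(V_n-u_n).
$$
Multiplying by $e$ and using Lemma~\ref{local}(b), we get $|e|_{u_n,a_n}\le E_n/2$.
Hence $|e|_{V_n,a_n}\le E_n$.
\end{proof}

We turn to the counterexamples. In all of them $f_\delta=f=0$ and $u_0=0$.
We say that a schedule \emph{fails} for $F$ if the corresponding iterates \eqref{scheme} satisfy
$\liminf_{n\to\infty}\|F(u_n)\|>0$.

\begin{rem}\label{sum}{\rm
Let $F_j\in\mathcal M^s$ act in separable spaces $H_j$ and have zeros $y_j$ with $\sum\|y_j\|^2<\infty$.
Suppose that on each ball centered at the origin the derivatives and H\"older constants in the definition of
$\mathcal M^s$ are bounded uniformly in $j$. Then $F:=\bigoplus F_j$ maps $\bigoplus H_j$ into itself,
since $\|F_j(v)\|\le C\|v-y_j\|$ on balls, and $F$ vanishes at $(y_j)$.
The norm of a block-diagonal multilinear map is the supremum of the norms of its blocks.
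Hence $F\in\mathcal M^s$, and $F$ is cubic if the $F_j$ are cubic with uniformly bounded coefficients.

The scheme acts on each block separately, so a schedule that fails for one block fails for $F$.
We always include the scalar block $x\mapsto x-1$, in which no iterate is a zero.
Failure for $F$ then means that $\inf_n\|F(u_n)\|>0$.
}\end{rem}

Our first block switches on the classical two-cycle of Newton's method for a sigmoid.
Fix $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$.

\begin{lem}\label{plane}
Let $\alpha>0$, $0<4h<\rho\le1$, $\psi(t):=2h\chi(t/h)$, and
\begin{equation}\label{block1}
F(x,z):=\alpha\big(x-2\rho+\psi(x-\rho),\ z+\psi(z)-\psi(x-\rho)\big),\qquad (x,z)\in\mathbb R^2 .
\end{equation}
Then $F$ is monotone and has a zero of norm at most $3\rho$. For each finite $s$, its derivatives of orders
$1,\dots,m$ and the H\"older constant of $F^{(m)}$ are at most $C_s\alpha h^{1-s}$.
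Every schedule with no term in the open interval $(\alpha(1-4h/\rho),\alpha)$ fails for $F$.
\end{lem}

\begin{proof}
Since $0\le\psi'\le4$, the form $\psi'\xi^2-\psi'\xi\zeta+\zeta^2$ is nonnegative, so $F$ is monotone.
Solving the two equations in turn gives a zero in $[0,2\rho]\times[0,2h]$.
We have $\|F^{(j)}\|\le C_j\alpha h^{1-j}$ for $j\ge1$, and the H\"older bound follows by interpolation.

If $x_n\notin(\rho,\rho+h)$ and $z_n\notin(0,h)$, then $F'(x_n,z_n)=\alpha I$, and
$$
x_{n+1}=\frac{\alpha(2\rho-\psi(x_n-\rho))}{\alpha+a_n},\qquad
z_{n+1}=\frac{\alpha(\psi(x_n-\rho)-\psi(z_n))}{\alpha+a_n}.
$$
Let $N$ be the first index with $a_N<\alpha$. By induction, $x_n\le\rho$ and $z_{n+1}=0$ for $n\le N$.
For $n\ge N$ we have $\alpha+a_n\le2\alpha(1-2h/\rho)$, and induction gives
$x_{n+1}\ge(\rho-h)/(1-2h/\rho)\ge\rho+h$.
Therefore, for $n>N$, $z_n$ alternates between $0$ and values in $[h,2h]$.
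The second component of $F(x_n,z_n)$ has modulus at least $\alpha h$ in both cases.
\end{proof}

For $s>3$ this block is not enough, and we use polynomials. Put
$$
D(x):=x^2+10^4(1-x)^2,\qquad P(x):=3x^2-2x^3,\qquad \sigma:=10^{-5}.
$$
For a constant $A$ define a cubic operator $G$ in $\ell^2$ by
$$
G(z)_1:=Az_1^3+z_1,\qquad G(z)_k:=Az_k^3+D(z_{k-1})z_k-P(z_{k-1}),\quad k\ge2 .
$$
Let $e_1$ be the first basis vector of $\ell^2$. The iteration number is written as an upper index in parentheses.

\begin{lem}\label{pulse}
If $A$ is large enough, then $\langle G'(z)\xi,\xi\rangle\ge\frac14\|\xi\|^2$ for all $z,\xi\in\ell^2$,
and the following holds. Let $z^{(n+1)}$ be obtained from $z^{(n)}$ by a Newton step for the equation
$G(z)+\nu_nz=g_ne_1$, where
$$
0\le\nu_n\le\frac1A,\qquad \|z^{(0)}\|\le\frac1{4A},\qquad |g_0-1|\le\frac\sigma2,\qquad |g_n|\le20\cdot4^n .
$$
Then for all $n\ge1$
\begin{equation}\label{front}
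|z^{(n)}_n-1|\le\sigma,\qquad |z^{(n)}_{n+1}|\le\frac1A,\qquad |z^{(n)}_k|\le\frac1{4A}\quad(k\ge n+2),
\end{equation}
and $|G(z^{(n)})_{n+1}|\ge\frac12$.
\end{lem}

\begin{proof}
All constants in $O(\cdot)$ are absolute. We have $D\ge\frac12$ and $D(x)\ge200|x||1-x|$.
Since $P(x)=x^2+2x^2(1-x)$ and $P'(x)=6x(1-x)$,
\begin{equation}\label{DP}
|P|\le(1+0.01|x|)D,\qquad |P'|\le\min(0.03D,\,|x|\sqrt D),\qquad |D'|\le202\sqrt D .
\end{equation}
The matrix $G'(z)$ is lower bidiagonal. Its diagonal entries are $J_1=3Az_1^2+1$ and
$J_k=3Az_k^2+D(z_{k-1})$, and its subdiagonal entries are $D'(z_{k-1})z_k-P'(z_{k-1})$.
Here $D'(z_{k-1})=O(1+|z_{k-1}|)=O(\sqrt{J_{k-1}})$, $|z_k|\le\sqrt{J_k/A}$ and
$|P'(z_{k-1})|\le\sqrt{J_{k-1}J_k/A}$.
For large $A$ the subdiagonal entries therefore have modulus at most $\frac12\sqrt{J_{k-1}J_k}$, and
$\langle G'(z)\xi,\xi\rangle\ge\frac12\sum J_k\xi_k^2\ge\frac14\|\xi\|^2$.

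For given $n$ and $k$, let $v,v_+$ be the $k$-th coordinates of $z^{(n)},z^{(n+1)}$, and let $x,x_+$ be their
$(k-1)$-st coordinates. The Newton step reads
\begin{align}
v_+&=\frac{2Av^3+g_n}{3Av^2+1+\nu_n}, && k=1,\label{step1}\\
v_+&=\frac{2Av^3+P(x)+(P'(x)-D'(x)v)(x_+-x)}{3Av^2+D(x)+\nu_n}, && k\ge2.\label{stepk}
\end{align}
We first show by induction on $n$, and for each $n$ on $k$, that
\begin{equation}\label{wake}
|z^{(n)}_k|\le24(1+4^{n-k}).
\end{equation}
For $k=1$ this follows from $|v_+|\le\frac23|v|+20\cdot4^n$. Let $k\ge2$.
By \eqref{DP}, $|D'(x)v|\le0.01(3Av^2+D(x))$ for large $A$, and so
$$
|v_+|\le\tfrac23|v|+1+0.05|x|+0.04|x_+| .
$$
With $M:=24(1+4^{n+1-k})$ we have $|v|,|x|\le M$ and $|x_+|\le4M$.
Hence $|v_+|\le(\frac23+\frac1{24}+0.21)M\le M$, which proves \eqref{wake}.

Now assume \eqref{front} for some $n\ge1$. We compute the coordinates $k\ge n$ of $z^{(n+1)}$ in turn.

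\emph{Case $k=n$.} Here $|v-1|\le\sigma$. By \eqref{wake}, $x$ and $x_+$ are $O(1)$, and so is $g_n$ if $n=1$.
Thus $v_+=\frac23v+O(1/A)$.

\emph{Case $k=n+1$.} Here $|x-1|\le\sigma$, $x_+-x=-x/3+O(1/A)$ and $|v|\le1/A$.
Since $P(x)-xP'(x)/3=x^2$, we get $v_+=x^2/D(x)+O(1/A)$.
Also $|x^2/D(x)-1|\le2\cdot10^4\sigma^2=\sigma/5$. Thus $|v_+-1|\le\sigma$.

\emph{Case $k=n+2$.} Here $|x|\le1/A$, $|x_+|\le1+\sigma$ and $|v|\le1/(4A)$. Thus
$$
|v_+|\le(1+\sigma)(6\cdot10^{-4}|x|+2|v|)+O(A^{-2})\le1/A .
$$

\emph{Case $k\ge n+3$.} By induction on $k$ we have $|x|,|x_+|,|v|\le1/A$.
Thus $v_+=O(A^{-2})$, and $|v_+|\le1/(4A)$.

This is \eqref{front} for $n+1$. To start the induction, note that \eqref{step1} gives
$z^{(1)}_1=g_0+O(1/A)$, and that the last two cases apply with $n=0$.
Finally, \eqref{front} gives $G(z^{(n)})_{n+1}=-P(z^{(n)}_n)+O(1/A)$, which has modulus at least $\frac12$.
\end{proof}

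We fix such an $A\ge2$. Our second block acts on $(x,z)\in\mathbb R\oplus\ell^2$ by
\begin{equation}\label{block2}
F(x,z):=\big(t^3-\alpha\rho,\ A\mu^3G(z/\mu)-A\epsilon\mu t^2e_1\big),\qquad t:=x-\rho,
\end{equation}
where
\begin{equation}\label{adm}
0<\mu,\rho\le1,\qquad 0<\alpha\le2\mu^2,\qquad 0<\epsilon\le1/A .
\end{equation}

\begin{rem}\label{cubicrem}{\rm
Under \eqref{adm} the operators \eqref{block2} are cubic, with uniformly bounded coefficients.
They are monotone, because the quadratic form of $F'$ at $(\xi,\zeta)$ is at least
$3t^2\xi^2-2A\epsilon\mu t\xi\zeta_1+\frac14A\mu^2\|\zeta\|^2\ge0$.
Since $G-\frac14I$ is monotone and $G(0)=0$, there is a zero of $F$ with $t=(\alpha\rho)^{1/3}$ and
$\|z\|\le4\epsilon t^2/\mu$. Its norm is at most $\rho+8\mu^{1/3}$.
}\end{rem}

Put $\theta_n:=\Delta_n/a_n^{3/2}$. We call $N\ge1$ a \emph{peak} of the schedule if
$\theta_n\le\theta_N$ for $1\le n\le N$ and $\Delta_{N+j}\le2^j\Delta_N$ for $j\ge1$.
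In the next lemma the variable $t$ arrives near the inflection point $t=0$ at a peak.
The following Newton step is long, and it launches the pulse.

\begin{lem}\label{launch}
Let $(a_n)$ be a schedule with $a_{n-1}/a_n\to1$. There is $C_0\ge A$, depending only on the schedule,
with the following property. Let $N$ be a peak, let $0<\mu,\rho\le1$, and suppose that
$$
\mu^2/2\le a_N\le\mu^2,\qquad \kappa:=\rho\Delta_N/\mu^3\ge C_0 .
$$
Then there is a closed interval $I\subset[a_N,a_N+C_0\Delta_N]$ of length $\mu^3/\rho$, and for each
$\alpha\in I$ there is $\epsilon_*\in[\kappa^{-3},\kappa^{-1}]$, such that the schedule fails for \eqref{block2}
whenever \eqref{adm} holds and $|\epsilon/\epsilon_*-1|\le\sigma/2$.
\end{lem}

\begin{proof}
The letter $C$ denotes constants that depend only on the schedule, and $\kappa$ is assumed to exceed such a constant.
Since $N$ is a peak,
\begin{equation}\label{kick}
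\rho\Delta_n\le\rho\theta_Na_n^{3/2}\le3\kappa a_n^{3/2},\qquad 1\le n\le N .
\end{equation}
The first component of the scheme is
\begin{equation}\label{t}
t_0=-\rho,\qquad t_{n+1}=\frac{2t_n^3+\phi_n}{3t_n^2+a_n},\qquad \phi_n:=\rho(\alpha-a_n).
\end{equation}
We consider \eqref{t} for all $\alpha\ge0$ and put $h_n:=t_{n+1}-t_n$.
For the second component put $Z^{(n)}:=z^{(n)}/\mu$. Then $Z^{(0)}=0$, and $Z^{(n+1)}$ is obtained from $Z^{(n)}$
by a Newton step for $G(Z)+\nu_nZ=g_ne_1$, where
\begin{equation}\label{g}
\nu_n:=\frac{a_n}{A\mu^2},\qquad g_n:=\frac{\epsilon\Gamma_n}{\mu^2},\qquad
\Gamma_n:=t_n(2t_{n+1}-t_n)=t_n^2+2t_nh_n=t_{n+1}^2-h_n^2 .
\end{equation}

\emph{Step 1: the approach to $t=0$.} Suppose that $t_n\le0$ for all $n\le N$. The residuals
$$
r_n:=\alpha\rho-t_n^3-a_n(\rho+t_n)=(3t_n^2+a_n)h_n
$$
satisfy $r_0>0$ and
\begin{equation}\label{r}
r_{n+1}=\Delta_{n+1}(\rho+t_{n+1})-(3t_n+h_n)h_n^2 .
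\end{equation}
Here $3t_n+h_n=2t_n+t_{n+1}\le0$ for $n<N$. By induction $r_n\ge0$ for $n\le N$, and
$-\rho=t_0\le\dots\le t_N\le0$.
For $n<N$ we thus have $0\le h_n\le|t_n|$, whence $(3|t_n|-h_n)h_n^2\le2t_n^2h_n\le\frac23r_n$.
By \eqref{kick} and \eqref{r},
$$
r_{n+1}\le\tfrac23r_n+3\kappa a_{n+1}^{3/2},\qquad n<N .
$$
Also $r_0\le3+a_0$, because $h_0\le\rho\le1$. Since $\frac23(a_n/a_{n+1})^{3/2}\le\frac34$ for large $n$,
we get the first of the bounds
\begin{equation}\label{approach}
r_n\le C\kappa a_n^{3/2},\qquad |t_n|h_n\le C\kappa a_n,\qquad |t_n|^3\le r_n+\rho a_n,\qquad 0\le n\le N .
\end{equation}
The other two follow from the two expressions for $r_n$.

\emph{Step 2: the choice of $I$.} If $\alpha=0$, all $t_n$ are negative, and if $\alpha$ is large, then $t_1>0$.
Let $\alpha_*>0$ be the least $\alpha$ for which $\max_{n\le N}t_n\ge0$. Step 1 applies for $0\le\alpha\le\alpha_*$.
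For $\alpha=\alpha_*$ it shows that $t_N=0$, and hence $\phi_N=r_N$.
By \eqref{r} and \eqref{approach}, $\rho\Delta_N\le r_N\le C\kappa\mu^3=C\rho\Delta_N$, that is,
\begin{equation}\label{alpha}
\Delta_N\le\alpha_*-a_N\le C\Delta_N .
\end{equation}
Put $I:=[\alpha_*-\mu^3/\rho,\alpha_*]$. Since $\mu^3/\rho=\Delta_N/\kappa$, this interval lies in $[a_N,a_N+C\Delta_N]$.

Let a dot denote $d/d\alpha$. By \eqref{t}, $\dot t_0=0$ and $\dot t_{n+1}=(\rho-6t_nh_n\dot t_n)/(3t_n^2+a_n)$.
For $\alpha\le\alpha_*$ and $n<N$ we have $|t_{n+1}|+h_n=|t_n|$, so $|t_{n+1}|h_n\le t_n^2/4$. Therefore
$$
|t_{n+1}\dot t_{n+1}|\le\frac{\rho|t_n|}{3t_n^2+a_n}+\frac12|t_n\dot t_n|\le\frac{\rho}{2\mu}+\frac12|t_n\dot t_n| .
$$
Thus $|t_N\dot t_N|\le\rho/\mu$. Integrating from $\alpha_*$, we get
\begin{equation}\label{land}
t_N^2\le2\mu^2\qquad\text{for }\alpha\in I .
\end{equation}

\emph{Step 3: the long step.} Fix $\alpha\in I$. By \eqref{alpha} and the second property of a peak,
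$$
(\kappa-1)\mu^3\le\phi_{N+j}\le C2^j\kappa\mu^3,\qquad j\ge0 .
$$
By \eqref{t} and \eqref{land}, the number $T:=t_{N+1}$ satisfies $\kappa\mu/8\le T\le C\kappa\mu$.
Let $w:=\kappa^{1/3}\mu/2$. Then $w\le T$, and $w^3+a_nw\le\phi_n$ for $n>N$.
Since $2t^3-3t^2w+w^3\ge0$ for $t\ge0$, formula \eqref{t} shows that $t_n\ge w$ for all $n>N$. Consequently,
$$
t_{N+j+1}\le\tfrac23t_{N+j}+C2^j\kappa^{1/3}\mu,\qquad j\ge1,
$$
and by induction $0<t_{N+1+j}\le2^jT$ for $j\ge0$. Moreover, $t_{N+2}\ge2T^3/(3T^2+\mu^2)\ge\frac58T$. Hence
$$
\Gamma_{N+1}\ge T^2/4,\qquad |\Gamma_{N+1+j}|\le4^{j+1}T^2,\quad j\ge0 .
$$
Put $\epsilon_*:=\mu^2/\Gamma_{N+1}$. Then $C^{-1}\kappa^{-2}\le\epsilon_*\le C\kappa^{-2}$, so
$\epsilon_*\in[\kappa^{-3},\kappa^{-1}]$. If $|\epsilon/\epsilon_*-1|\le\sigma/2$, then
\begin{equation}\label{source}
\epsilon\le C\kappa^{-2},\qquad |g_{N+1}-1|\le\sigma/2,\qquad |g_{N+1+j}|\le20\cdot4^j,\quad j\ge0 .
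\end{equation}

\emph{Step 4: $Z^{(N+1)}$ is small.} We apply Lemma~\ref{track} with $R=\infty$ to the operator $G$,
the schedule $(\nu_n)$ and $f_n=g_ne_1$. Here $\|V_n\|\le|g_n|/\nu_n$ and $p_0=g_0e_1$. For $1\le n\le N$,
$$
\|p_n\|\le\frac{\epsilon}{\mu^2}\Big(|\Gamma_n-\Gamma_{n-1}|+\frac{\Delta_n}{a_{n-1}}|\Gamma_{n-1}|\Big).
$$
By \eqref{g}, \eqref{approach} and $h_{n-1}\le|t_{n-1}|$,
$$
|\Gamma_n-\Gamma_{n-1}|\le2|t_n|h_n+h_{n-1}^2\le C\kappa a_n .
$$
Also $|\Gamma_{n-1}|\le t_{n-1}^2$ and $\Delta_n/a_{n-1}\le1$. So \eqref{kick} and \eqref{approach} give
$$
\frac{\Delta_n}{a_{n-1}}|\Gamma_{n-1}|\le\Big(\frac{\Delta_n}{a_{n-1}}|t_{n-1}|^3\Big)^{2/3}
\le(r_{n-1}+\rho\Delta_n)^{2/3}\le C\kappa^{2/3}a_n .
$$
Finally, $|\Gamma_0|\le1\le Ca_0$. Since $\epsilon\le C\kappa^{-2}$ and $\nu_n\ge1/(2A)$ for $n\le N$, we conclude that
$$
\|p_n\|\le C\nu_n/\kappa\le C\nu_n^{3/2}/\kappa,\qquad 0\le n\le N .
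$$
For large $\kappa$, Lemma~\ref{track} applies with $\tau=C/\kappa$ and gives $\|Z^{(N+1)}-V_N\|\le C/\kappa$.
By \eqref{approach} and \eqref{land}, $|\Gamma_N|\le C\kappa\mu^2$, so $\|V_N\|\le C/\kappa$.
Thus $\|Z^{(N+1)}\|\le1/(4A)$.

We have $\nu_n\le1/A$ for $n>N$. By \eqref{source}, Lemma~\ref{pulse} applies to the sequence
$(Z^{(N+1+j)})_{j\ge0}$. It shows that $\|F(u_n)\|\ge A\mu^3/2$ for all $n\ge N+2$.
\end{proof}

\subsection{Main results}

Condition \eqref{cond} does not change when a schedule is multiplied by a constant $\lambda>0$,
which plays the part of $d_0$ in \eqref{power}. We use the stopping rule of \cite{HR}:
for fixed $C_1>0$ and $0<\gamma<1$, let $n_\delta$ be the first index $n$ such that
\begin{equation}\label{dp}
\|F(u_n)-f_\delta\|\le C_1\delta^\gamma .
\end{equation}

\begin{thm}\label{thm1}
Let the schedule $(\bar a_n)$ satisfy \eqref{cond}. Let $F\in\mathcal M^s$, let \eqref{eq} be solvable, and let $u_0\in H$.
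For all sufficiently large $\lambda$, the scheme \eqref{scheme} with $a_n=\lambda\bar a_n$ has the following properties.

(i) For exact data, $u_n\to y$ and $\|F(u_n)-f\|=O(a_n)$.

(ii) For all small $\delta>0$ the index $n_\delta$ exists, and $a_{n_\delta}\ge c\delta^\gamma$ with $c>0$
independent of $\delta$. As $\delta\to0$, $\operatorname{dist}(u_{n_\delta},\mathcal N)\to0$.
If no iterate for the exact data solves \eqref{eq}, then $u_{n_\delta}\to y$.
\end{thm}

\begin{proof}
Let $\Theta$ be the supremum in \eqref{cond} for $(\bar a_n)$. Then $a_{n-1}\le qa_n$ with
$q:=1+\Theta\bar a_0^{1/\beta}$. We apply Lemma~\ref{track} with $f_n=f_\delta$ to the indices $n$ with $a_n\ge\delta$.
The case $\delta=0$ is included. For these $n$ we have $\|V_n\|\le\|y\|+1$ by \eqref{known}.
If $\lambda\bar a_0\ge\|f-F(u_0)\|$, then
$$
\|p_0\|\le(\|u_0\|+2)a_0,\qquad \|p_n\|=\Delta_n\|V_{n-1}\|\le\Theta(\|y\|+1)\,a_n\bar a_n^{1/\beta},\quad n\ge1 .
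$$
Thus $\|p_n\|\le a_nE_n$ with $E_n=K\bar a_n^{1/\beta}=K\lambda^{-1/\beta}a_n^{1/\beta}$,
where $K$ is independent of $\lambda$ and $\delta$. The same is true of $R:=\max(E_0,\|u_0\|,\|y\|+1)$.
So the lemma applies once $K\lambda^{-1/\beta}\le\tau_0$. Fix such a $\lambda$.

The iterates under consideration stay in a fixed ball, and $\|u_{n+1}-u_n\|=O(a_n^{1/\beta})$. By \eqref{scheme},
$$
F(u_{n+1})+a_nu_{n+1}-f_\delta=F(u_{n+1})-F(u_n)-F'(u_n)(u_{n+1}-u_n).
$$
The right side is $O(a_n^{\min(s,2)/\beta})=O(a_n)$. Hence, whenever $a_n\ge\delta$,
\begin{equation}\label{final}
\|F(u_{n+1})-f_\delta\|\le Ca_n,\qquad \|u_{n+1}-y\|\le E_n+\frac{\delta}{a_n}+\|V_{a_n}(f)-y\|,
\end{equation}
with $C$ independent of $n$ and $\delta$. For $\delta=0$ this and \eqref{known} prove (i).

Let $\delta>0$ be small, and let $k$ be the first index with $Ca_k\le C_1\delta^\gamma$.
Then $k\ge1$ and $a_k\ge C_1\delta^\gamma/(qC)\ge\delta$.
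By \eqref{final}, $n_\delta$ exists and $n_\delta\le k+1$. So $a_{n_\delta}\ge C_1\delta^\gamma/(q^2C)$,
and $\delta/a_{n_\delta}\to0$.

Every sequence of noise levels tending to zero has a subsequence on which $n_\delta$ tends to infinity
or equals a constant $N$. In the first case $u_{n_\delta}\to y$ by \eqref{final}.
In the second case $u_{n_\delta}$ tends to the $N$-th iterate for the exact data, because $u_N$ depends continuously
on $f_\delta$. By \eqref{dp} this iterate solves \eqref{eq}. This proves (ii).
\end{proof}

\begin{thm}\label{thm2}
Let the schedule $(\bar a_n)$ violate \eqref{cond}. There is an operator $F\in\mathcal M^s$ in $\ell^2$ such that
the equation $F(u)=0$ is solvable, but for every positive integer $\lambda$ the iterates \eqref{scheme} with
$a_n=\lambda\bar a_n$, $u_0=0$ and exact data satisfy
\begin{equation}\label{fail}
\inf_{n\ge0}\|F(u_n)\|>0 .
\end{equation}
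\end{thm}

Exact data are admissible at every noise level. So \eqref{fail} implies that rule \eqref{dp} does not stop
for small $\delta$, and that no other stopping rule yields convergence to a solution.

\begin{proof}
Fix $\lambda$, and put $a_n=\lambda\bar a_n$ and $\rho=2^{-\lambda}$. By Remark~\ref{sum} it suffices to find a block
for which $(a_n)$ fails, which has a zero of norm at most $9\rho$, and whose smoothness bounds do not depend on $\lambda$.
For any $N$ with $\Delta_N>0$, Lemma~\ref{plane} shows that $(a_n)$ fails for the block \eqref{block1} with
\begin{equation}\label{choice}
\alpha=a_{N-1},\qquad h=\frac{\rho\Delta_N}{4a_{N-1}},
\end{equation}
because the interval in that lemma is then $(a_N,a_{N-1})$.

\emph{Case 1: $s\le3$.} The sequence $\Delta_N/a_{N-1}^{1+1/\beta}$ is unbounded.
Otherwise we would have $a_N/a_{N-1}\to1$, and \eqref{cond} would hold.
So we can choose $N$ in \eqref{choice} such that
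$$
\alpha h^{1-s}=\Big(\frac{4a_{N-1}^{1+1/\beta}}{\rho\Delta_N}\Big)^{\beta}\le\rho .
$$

\emph{Case 2: $s>3$ and $a_{n-1}/a_n\not\to1$.} Along some sequence $N\to\infty$, the number $h$ in \eqref{choice}
stays away from zero while $\alpha\to0$. Choose $N$ with $\alpha\le e^{-1/h}$.
Then for each $j$ the quantity $\alpha h^{1-j}$ is bounded by a constant that depends only on $j$.

\emph{Case 3: $s>3$ and $a_{n-1}/a_n\to1$.} Now $\beta=2$, so $(\theta_n)$ is unbounded.
Also $2^{-n}\theta_n\to0$, because $\theta_n=O(a_n^{-1/2})$ and $a_n^{1/n}\to1$.
Take $k$ with $\theta_k=\max_{n\le k}\theta_n$, and let $N$ maximize $2^{-n}\theta_n$ over $n\ge k$.
Then $\theta_n\le\theta_N$ for $n\le N$ and $\theta_{N+j}\le2^j\theta_N$ for $j\ge1$, so $N$ is a peak.
Hence there are peaks with $N$ and $\theta_N$ arbitrarily large. Choose one such that, with $\mu:=\sqrt{a_N}$,
$$
\kappa=\rho\theta_N\ge C_0,\qquad \mu^{1/3}\le\rho,\qquad C_0\Delta_N\le a_N .
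$$
Take $\alpha\in I$ and $\epsilon=\epsilon_*$ from Lemma~\ref{launch}. Then \eqref{adm} holds,
and by Remark~\ref{cubicrem} the block \eqref{block2} has the required properties.
\end{proof}

For the schedules \eqref{power} the counterexample can be made independent of all three parameters.

\begin{thm}\label{thm3}
If $0<b\le\beta$, the conclusions of Theorem~\ref{thm1} hold for the schedule \eqref{power} with $d_0$ large,
and $n_\delta=O(\delta^{-\gamma/b})$.
On the other hand, there is one operator $F\in\mathcal M^s$ in $\ell^2$ that has a zero and for which
\eqref{fail} holds, with $u_0=0$ and exact data, for all $d_0>0$, $d\ge1$ and $b>\beta$.
For $s\ge3$ this operator is cubic.
\end{thm}

\begin{proof}
For \eqref{power} we have $\Delta_n\asymp a_n^{1+1/b}$. So \eqref{cond} is equivalent to $b\le\beta$,
and the first claim follows from Theorem~\ref{thm1}.

\emph{Let $s<3$.} For each positive integer $i$ put
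$$
\rho=1/i,\qquad h=(i2^{-i})^{1/\beta},\qquad \omega=1-4h/\rho .
$$
If $\omega>0$, take the two blocks \eqref{block1} with $\alpha=2^{-i}$ and $\alpha=2^{-i}\omega$.
They satisfy $\alpha h^{1-s}\le\rho$, so Remark~\ref{sum} applies to the sum $F$ of all these blocks.

Suppose that a schedule \eqref{power} fails for neither block with index $i$. By Lemma~\ref{plane} it has terms in both
$(2^{-i}\omega,2^{-i})$ and $(2^{-i}\omega^2,2^{-i}\omega)$.
So $2^{-i}\omega^2<a_n<a_{n-1}<2^{-i}$ for some $n$. For large $i$ it follows that
$$
c\,2^{-i/b}\le\Delta_n/a_{n-1}\le1-\omega^2\le8i\,(i2^{-i})^{1/\beta},
$$
where $c>0$ depends only on the schedule. If $b>\beta$, this is false for large $i$.

\emph{Let $s\ge3$.} Take all blocks \eqref{block2} that satisfy \eqref{adm} and have
$$
\mu^2=2^{-i},\qquad \rho=2^{-k}\le i^{-4},\qquad \alpha=\mu^2+l\mu^3/\rho,\qquad \epsilon=(1+\sigma/2)^{-j},
$$
with integers $i\ge1$, $1\le j,k\le i$ and $|l|\le i^2$. For each $i$ there are at most $3i^4$ blocks,
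and their zeros have norms at most $i^{-4}+8\cdot2^{-i/6}$. By Remarks~\ref{sum} and \ref{cubicrem},
their sum $F$ is a monotone cubic operator with a zero.

Fix a schedule \eqref{power} with $b>2$. The sequence $\Delta_n$ decreases, and
$$
\theta_n=d_0^{-1/2}(d+n)^{b/2}\Big[\Big(1-\frac1{d+n}\Big)^{-b}-1\Big]
$$
is eventually increasing and tends to infinity. So all large $N$ are peaks.

Let $i$ be large, and let $N$ be the first index with $a_N\le\mu^2=2^{-i}$.
Then $\mu^2/2\le a_N\le\mu^2<a_N+\Delta_N$. Choose the integer $k$ so that $\rho=2^{-k}$ gives $i\le\kappa<2i$.
Then $\rho\asymp i\mu^{1-2/b}$, and hence $2^{-i}\le\rho\le i^{-4}$ for large $i$. Lemma~\ref{launch} applies.
Its interval $I$ has length $\mu^3/\rho$, and the distance from each point of $I$ to $\mu^2$ is at most
$$
C_0\Delta_N=C_0\kappa\mu^3/\rho\le\min(\mu^2,\ i^2\mu^3/\rho).
$$
So $I$ contains one of the listed values of $\alpha$, and $0<\alpha\le2\mu^2$.
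Since $(2i)^{-3}\le\epsilon_*\le1/i$, for large $i$ one of the listed values of $\epsilon$ satisfies
$\epsilon\le\epsilon_*<(1+\sigma/2)\epsilon$, and then $\epsilon\le1/A$.
The schedule fails for the block with these parameters, and hence for $F$.
\end{proof}

\begin{rem}{\rm
For $s=2$ the second derivatives of the blocks in Theorems~\ref{thm2} and \ref{thm3} are $O(\rho)$,
so they tend to zero uniformly along the sum. The resulting operators are therefore twice continuously differentiable,
with bounded first and second derivatives, and satisfy the assumptions on $F$ in \cite{HR}.
Thus neither the restriction $b\le1$ nor the boundedness of $(a_{n-1}-a_n)/a_n^2$ can be relaxed there.
}\end{rem}

\begin{rem}{\rm
Repeating terms of a schedule does not affect \eqref{cond}. So a schedule that violates \eqref{cond} cannot be
repaired by making several Newton steps for each parameter, however fast their prescribed number grows.
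For example, the geometric schedule $a_n=\lambda2^{-n}$ is inadmissible even in $\mathcal M^\infty$,
with any prescribed numbers of inner steps.
}\end{rem}

\begin{rem}{\rm
Our counterexamples are infinite-dimensional and are not gradients. We do not claim that \eqref{cond} is necessary
in a fixed finite dimension, or for gradients of convex functionals.
}\end{rem}

\begin{thebibliography}{99}

\bibitem{AW} K. Antonakopoulos and S. J. Wright, Accelerated second-order methods for monotone equations
under higher-order smoothness, arXiv:2612.10213, (2026).

\bibitem{B} A. B. Bakushinskii, A regularizing algorithm on the basis of the Newton--Kantorovich method
for the solution of variational inequalities, USSR Comput. Math. Math. Phys., 16, N6, (1976), 16--23.

\bibitem{D} K. Deimling, Nonlinear functional analysis, Springer, Berlin, 1985.

\bibitem{HR} N. S. Hoang and A. G. Ramm, An iterative scheme for solving nonlinear equations with
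monotone operators, arXiv:0804.3388, (2008).

\bibitem{HR2} N. S. Hoang and A. G. Ramm, The Dynamical Systems Method for solving nonlinear equations
with monotone operators, arXiv:0901.4377, (2009).

\bibitem{N} Yu. Nesterov, Implementable tensor methods in unconstrained convex optimization,
Math. Program., 186, (2021), 157--183.

\bibitem{NN} Yu. Nesterov and A. Nemirovskii, Interior-point polynomial algorithms in convex programming,
SIAM, Philadelphia, 1994.

\bibitem{R} A. G. Ramm, Dynamical systems method for solving operator equations, Elsevier, Amsterdam, 2007.

\bibitem{T} A. Tyurin, Q. Pham, V. Khrulkov and I. Oseledets, LongTails: automated research in optimization,
arXiv:2611.13872, (2026).

\end{thebibliography}
\end{document}
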